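# Computable error bounds and the optimal horizon length for rolling horizon control of multichain average-reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Della Vecchia, Di Marco and Jean-Marie proved that geometric convergence of Value Iteration implies that of the Rolling Horizon procedure. They left open how to bound the error in multichain models. We give a bound that is computed from two consecutive iterates and the model data, needs no chain analysis, and vanishes at the geometric rate of Value Iteration. We then remove the convergence hypothesis. Suppose that the bias has span at most $H$, and that the optimal gain takes at most $K$ values, at least $\Gamma$ apart. A filtered procedure with horizon $n$ then has error $O(K^2H/(\Gamma n))$, whatever the number of states, the periods and the transient times. A matching lower bound holds for all procedures with horizon $n$. A variant that uses no knowledge of $H$, $K$ or $\Gamma$ stops with a certified policy after polynomially many passes over the data.

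**Key-words:** Markov decision problems, Multichain models, Value iteration, Rolling horizon, Stopping rules.

## 1 Introduction

### 1.1 Statement of the problem: choosing the horizon in a multichain model

We study a Markov Decision Process (MDP) with finitely many states and actions, under the long-run average reward criterion. Rewards are normalized to lie in $[0,1]$. Let $g^*$ be the optimal gain vector, and let $g^d$ be the gain of the stationary policy that repeats the decision rule $d$. The *error* of $d$ is $\|g^*-g^d\|$, in the supremum norm.

The Value Iteration (**VI**) algorithm computes the optimal $n$-step reward $v_n$ and an optimal first decision rule $d_n$. The Rolling Horizon (**RH**) procedure applies $d_n$ at every step. The main theorem of Della Vecchia, Di Marco and Jean-Marie [4, Theorem 2] says that if $v_n-ng^*$ converges geometrically, then the error of $d_n$ tends to zero geometrically. As those authors point out, the theorem provides no way of telling when $n$ is large enough. This leads to two questions.

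**Q1** Can the error of $d_n$ be bounded by a computable quantity that converges as fast as **VI**, without analyzing the chain structure?

**Q2** How far ahead must a procedure look to guarantee an error of at most $\varepsilon$, when nothing is assumed about periodicity or recurrence?

We answer both, in terms of the parameters $H,K,\Gamma$ of the abstract.

- We construct a computable number $E_n$ such that $\|g^*-g^{d_n}\|\le 2E_n$ in every model. Under the hypothesis of [4, Theorem 2], $E_n$ vanishes at the rate of **VI** (Theorem 1).
- A horizon of $34K^2H/(\Gamma\varepsilon)$ always suffices (Theorem 2). For $K\ge48$, $K\Gamma\le1$ and small $\varepsilon$, this is optimal up to an absolute constant, simultaneously in all four parameters (Theorem 3). By contrast, **RH** and its accelerated versions in [9, 18] have worst-case error $1/2$ at every horizon, already for $H=1$, $K=2$, $\Gamma=1/2$ (Example 1).

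After a review of earlier work, Section 2 sets the notation and proves the lemma behind our upper bounds. Section 3 treats **Q1** and Section 4 treats **Q2**. Section 5 derives two stopping rules, and Section 6 concludes. The models used for the lower bound are built in the Appendix.

### 1.2 Literature review

Schweitzer and Federgruen characterized the convergence of **VI** [15] and proved that it is geometric [16]. Hernández-Lerma and Lasserre [7] obtained an explicit rate for **RH** under an ergodicity condition, which forces the model to be unichain and aperiodic [4, Theorem 3].

The classical computable bounds are those of Odoni [10] and Hastings [6]. They place $g^{d_n}$ and $g^*$ between the extreme components of $v_n-v_{n-1}$, so they can meet only when $g^*$ is constant. Puterman [12, Section 9.4.2] conjectured a stopping rule for the multichain case. It was refuted in [4], and also by Ashok et al. [2]. The multichain methods of Schweitzer [14], Ohno [11], Ashok et al. [2], and Yu and Heidt [17] decompose the model into communicating parts. Finding a valid stopping rule without such an analysis is the open problem of Kallenberg [8] recalled in [4, Section 5].

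The closest non-asymptotic results are the following two.

- Lee and Ryu [9] proved error bounds of order $1/\sqrt n$ for relaxed **VI** and $1/n$ for anchored **VI**. These hold beyond a threshold proportional to $1/\Delta$, where $\Delta$ is the smallest positive expected decrease of $g^*$ in one step.
- Zurek and Chen [18, Theorem 3.4] obtained the bound $O((1+T_{\rm drop})\|\tilde h\|/n)$. Here $T_{\rm drop}\le1/\Delta$ is the largest expected number of uses of actions that decrease $g^*$ in expectation, and $\tilde h$ solves both the ordinary and the modified optimality equations. They also ask for lower bounds on the error of the policy.

Both $1/\Delta$ and $T_{\rm drop}$ can be arbitrarily large in two-state models with fixed gain and bias. Our bounds depend only on the gain and the bias. They do not improve on [18] for every individual model, since $\Gamma$ may be small when $T_{\rm drop}$ is moderate.

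We borrow several techniques. Bounding the gain by superharmonic vectors is classical [12, Chapter 9]. Counting the moves of a supermartingale through a convex or concave function is the idea behind upcrossing inequalities. Taking a maximum of iterates to obtain a subsolution is a device of nonlinear Perron–Frobenius theory [5, 1]. The monotone iteration on a grid in Section 4.3 is in the spirit of the progress measures of Brim et al. [3].

## 2 The optimality equations and the levels of the gain

The state space is $S$, the action sets are $A_s$, the rewards are $r(s,a)\in[0,1]$, and the transition probabilities are $p(j|s,a)$. We write
$$P_ax(s)=\sum_jp(j|s,a)x(j),\qquad \mathbf{sp}(x)=\max x-\min x .$$
Scalars are identified with constant vectors, and arithmetic is exact. **VI** is defined by
$$v_0=0,\qquad v_n=\max_d\{r_d+P_dv_{n-1}\}=r_{d_n}+P_{d_n}v_{n-1}.$$

We use the following standard facts [12, Chapters 8–9]. Let $P_d^*$ be the Cesàro limit of the powers of $P_d$. Its rows are carried by the recurrent states of $d$. For every vector $v$,
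$$g^d=P_d^*g^d=P_d^*(r_d+P_dv-v).\tag{1}$$
If $P_dx\le x$ then $P_d^*x\le x$, and likewise with $\ge$. Some decision rule has gain $g^*$. Finally, the optimality equations
$$\max_{a\in A_s}P_ag(s)=g(s),\qquad \max_{a:\,P_ag(s)=g(s)}\{r(s,a)+P_ah(s)\}=g(s)+h(s)\tag{2}$$
have a solution $(g,h)$, and every solution has $g=g^*$. One may take for $h$ the optimal bias.

From now on $g=g^*$. An action is *conserving* at $s$ if $P_ag(s)=g(s)$. We denote by $d^*$ a rule made of conserving actions that attain the second maximum in (2).

**Definition 1.** Let $H\ge1$, let $K\ge1$ be an integer, and let $0<\Gamma\le1$. The class $\mathcal M(H,K,\Gamma)$ consists of the models in which $g$ takes at most $K$ values, any two of them at least $\Gamma$ apart, and (2) has a solution with $\mathbf{sp}(h)\le H$.

Every finite model belongs to such a class.

**Definition 2.** Let $B_n(s)$ be the set of states reachable from $s$ in at most $n$ transitions. A procedure that assigns a decision rule $d$ to each model has *horizon $n$* if $d(s)$ depends only on $s$ and on the actions, rewards and transition probabilities at the states of $B_{n-1}(s)$.

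A *sweep* is a pass over the data in which each state updates a bounded number of stored values. The update uses the state's own data and the values stored at itself and at its successors. One iteration of **VI** is a sweep, and a procedure made of $n$ sweeps has horizon $n$.

**Example 1.** Let $S=\{0,1\}$, where state 0 is absorbing with reward 0. At state 1, a safe action earns $1/2$ and stays. A risky action earns 1, moves to state 0 with probability $p>0$, and otherwise stays. The pair $g=(0,1/2)$, $h=0$ solves (2), so the model is in $\mathcal M(1,2,1/2)$ for every $p$. Here $\Delta=p/2$ and $T_{\rm drop}=1/p$.

A rule that is greedy for a vector $v$, with or without discounting, takes the risky action whenever $p\,\mathbf{sp}(v)<1/2$. Its error is then $1/2$. After $n$ iterations from zero, **RH**, its aperiodic modification in [4], and the algorithms of [9, 18] are all greedy for vectors bounded in terms of $n$ alone. Each of them therefore has error $1/2$ when $p$ is small enough.

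This example suggests counting changes in the value of $g$ rather than time steps. For a vector $c$ with distinct values $c_1<\dots<c_k$, call the sets $\{c=c_i\}$ its *levels*, and put
$$\kappa(c)=\sum_{i<k}\frac{2}{c_{i+1}-c_i},\qquad e_c(s,a)=\sum_{j:\,c(j)\ne c(s)}p(j|s,a).$$

**Lemma 1.** *There is a vector $W_c$, constant on the levels of $c$, such that $0\le W_c\le\kappa(c)\,\mathbf{sp}(c)$ and, for all $(s,a)$,*
$$P_aW_c(s)-W_c(s)\le\kappa(c)\,\big(P_ac(s)-c(s)\big)^+-e_c(s,a).$$

*Proof.* Let $D_i=c_{i+1}-c_i$ and $\sigma_i=\sum_{l=i}^{k-1}2/D_l$, so that $\kappa(c)=\sigma_1\ge\dots\ge\sigma_k=0$. Define $W_1=0$ and
$$W_{i+1}-W_i=\sigma_iD_i-1=\sigma_{i+1}D_i+1 .$$
Then $0\le W_i\le\kappa(c)\,\mathbf{sp}(c)$. Summing the first expression when $j>i$, and the second when $j<i$, gives
$$W_j-W_i\le\sigma_i(c_j-c_i)-1\qquad(j\ne i).$$
Set $W_c=W_i$ on $\{c=c_i\}$ and average over the next state. □

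We write $e=e_g$ and $W=W_g$. For a model of $\mathcal M(H,K,\Gamma)$ and any $\Lambda\ge K/\Gamma$, Lemma 1 and (2) give
$$0\le W\le2\Lambda-2,\qquad P_aW(s)\le W(s)-e(s,a).\tag{3}$$

## 3 Certified convergence of the VI and RH procedures

### 3.1 Error bounds

Let $c$ be any vector and $d$ any decision rule. Let $\beta=\beta(c,d)$ be the least nonnegative number such that, for all $s$ and $a$,
$$P_ac(s)-c(s)\le\beta\,e_c(s,a),\qquad c(s)-P_dc(s)\le\beta\,e_c(s,d(s)).\tag{4}$$
It is finite, because each left-hand side vanishes when the corresponding $e_c$ does. It is computed in one pass over the data.

Call $\rho\ge0$ a *recurrent bound* for $(c,d)$ if both of the following hold:

- for every rule $d'$, we have $g^{d'}\le c+\rho$ on each recurrent class of $d'$ on which $c$ is constant;
- we have $g^d\ge c-\rho$ on each recurrent class of $d$ on which $c$ is constant.

With $\kappa=\kappa(c)$, define
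$$E(c,d,\rho)=\rho+\frac{\beta\kappa}{1-\beta\kappa}\,\mathbf{sp}(c)\quad\text{if }\beta\kappa<1,$$
and $E(c,d,\rho)=+\infty$ otherwise.

**Proposition 1.** *If $\rho$ is a recurrent bound for $(c,d)$ and $E=E(c,d,\rho)$, then*
$$c-E\le g^d\le g^*\le c+E .$$

*Proof.* We may assume $\beta\kappa<1$. By Lemma 1 and (4),
$$P_aW_c(s)-W_c(s)\le-(1-\beta\kappa)\,e_c(s,a).\tag{5}$$
Average (5) against the stationary distribution of a recurrent class of any rule. The left-hand side averages to zero, so $e_c$ vanishes on the class. Hence $c$ is constant on every recurrent class of every rule.

Put $t=\beta/(1-\beta\kappa)$, $U=c+\rho+tW_c$ and $L=c-\rho-tW_c$. By (4) and (5), $P_{d'}U\le U$ for every rule $d'$, and $P_dL\ge L$. Moreover $g^{d'}\le U$ on the recurrent states of $d'$, and $g^d\ge L$ on those of $d$. Therefore
$$g^{d'}=P_{d'}^*g^{d'}\le P_{d'}^*U\le U,\qquad g^d=P_d^*g^d\ge P_d^*L\ge L .$$
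The bound $W_c\le\kappa\,\mathbf{sp}(c)$ concludes the proof. □

We obtain $c$ by grouping the components of an estimate $u$ of the gain. Given $\theta>0$, sort the components of $u$ and cut the list at each gap larger than $\theta$. Replace each component by the midpoint of the range of its group, and call the result $[u]_\theta$.

**Lemma 2.** *Consider a model of $\mathcal M(H,K,\Gamma)$. Suppose that $\|u-g\|\le\eta\le\Gamma/(16K)$ and $2\eta\le\theta\le\Gamma/2$, and let $c=[u]_\theta$.*

*a) The vectors $c$ and $g$ have the same levels, $\|c-g\|\le\eta$, $\|c-u\|\le\eta$, and*
$$\big|P_a(c-g)(s)-(c-g)(s)\big|\le2\eta\,e(s,a).$$

*b) If $\eta\le\eta'\le\Gamma/(16K)$, $\rho\le\eta'$ and $\beta(c,d)\le2\eta'$, then $E(c,d,\rho)\le8K\eta'/\Gamma$.*

*Proof.* Components of $u$ in the same level of $g$ differ by at most $2\eta\le\theta$. Components in different levels differ by at least $\Gamma-2\eta>\theta$. So the groups are the levels of $g$, and the range of each group lies within $\eta$ of its value of $g$. This gives a), the last inequality because $c-g$ is constant on levels.

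The gaps of $c$ are at least $7\Gamma/8$, and $\mathbf{sp}(c)\le9/8$. Hence $\beta\kappa\le\frac{32}{7}(K-1)\eta'/\Gamma\le\frac27$, and
$$E\le\eta'+\frac75\cdot\frac98\cdot\frac{32}7\cdot\frac{(K-1)\eta'}{\Gamma}\le\frac{8K\eta'}\Gamma .\qquad\square$$

### 3.2 Convergence results

For the unmodified **VI** algorithm, set
$$u_n=v_n-v_{n-1},\qquad c^n=[u_n]_{1/n},\qquad E_n=E\big(c^n,d_n,\|u_n-c^n\|\big).$$
Computing $E_n$ takes one sort and one pass over the data. It does not use $H$, $K$ or $\Gamma$.

**Theorem 1** (Certified convergence of **RH**).

*a) In every finite model and for every $n\ge1$,*
$$c^n-E_n\le g^{d_n}\le g^*\le c^n+E_n .$$

*b) Suppose that the model is in $\mathcal M(H,K,\Gamma)$ and that **VI** converges geometrically, that is, $\|v_n-ng^*-h^*\|\le C\delta^n$ for some vector $h^*$, some $\delta\in(0,1)$ and all large $n$. Then, for all large $n$,*
$$\|g^*-g^{d_n}\|\le2E_n\le\frac{16K}\Gamma\,\|u_n-g^*\|\le\frac{32KC}{\Gamma}\,\delta^{n-1}.$$

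*Proof.* For every rule $d'$ we have $r_{d'}+P_{d'}v_{n-1}-v_{n-1}\le u_n$, with equality for $d_n$. By (1), $\|u_n-c^n\|$ is a recurrent bound for $(c^n,d_n)$. Proposition 1 gives a).

For b), let $\eta=\|u_n-g\|$, which is at most $2C\delta^{n-1}$ for large $n$. Lemma 2 then applies with $\theta=1/n$ for all large $n$. Since $v_{n-1}=(n-1)g+O(1)$, we have
$$r(s,a)+P_av_{n-1}(s)=(n-1)P_ag(s)+O(1).$$
So, for large $n$, the rule $d_n$ uses only conserving actions. Lemma 2a) gives $\beta(c^n,d_n)\le2\eta$ and $\|u_n-c^n\|\le\eta$. Apply Lemma 2b) with $\eta'=\eta$. □

**Remark 1.** Part b) contains [4, Theorem 2] and replaces its unknown bound by an observable one. When there is a single group, part a) reduces to the bounds of Odoni and Hastings.

## 4 Filtered Rolling Horizon Procedure

By Example 1, a horizon that works for a whole class $\mathcal M(H,K,\Gamma)$ requires a different procedure. Throughout Sections 4.1–4.3, the model is in this class, $\Lambda\ge K/\Gamma$, and $0<\eta\le1/(8\Lambda)$. In particular $\eta\le\Gamma/8$.

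### 4.1 Filter and modified procedure

The procedure starts from an estimate $y$ of the gain. It screens each action using only the transitions that change level, so an unlikely loss is detected as easily as a likely one.

**Filtered Rolling Horizon Procedure (FRH)**

1. Call $a\in A_s$ *admissible* if
$$\sum_{j:\,|y(j)-y(s)|>2\eta}p(j|s,a)\,\big(y(j)-y(s)+2\eta\big)\ge0 .\tag{6}$$
If no action passes this test at $s$, declare all of $A_s$ admissible.
2. Set $m=\lceil H/\eta\rceil$ and $w_0=0$. For $t=1,\dots,m$, compute
$$w_t(s)=\max_{a\text{ admissible}}\{r(s,a)-y(s)+2\eta+P_aw_{t-1}(s)\}.$$
3. Let $w=\max_{1\le t\le m}w_t$. At each state $s$, choose $t\in\{1,\dots,m\}$ with $w_t(s)=w(s)$, and let $d(s)$ attain the maximum that defines $w_t(s)$.

**Proposition 2.** *If $\|y-g\|\le\eta$, the rule $d$ returned by **FRH** has error at most $8\Lambda\eta$. Moreover,*
$$P_dg(s)\ge g(s)-4\eta\,e(s,d(s)),\qquad r_d+P_dw-w\ge y-2\eta .\tag{7}$$

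*Proof.* Since $\Gamma>4\eta$, we have $|y(j)-y(s)|>2\eta$ exactly when $g(j)\ne g(s)$. So the sum in (6) lies between $P_ag(s)-g(s)$ and $P_ag(s)-g(s)+4\eta\,e(s,a)$. It follows that every conserving action passes the test, and that the first inequality of (7) holds.

Since $d^*$ is admissible and $y\le g+\eta$, induction gives $w_t\ge t\eta+h-\max h$. Thus $w\ge w_m\ge0=w_0$, and so $w_{t-1}\le w$ for $1\le t\le m$. Step 3 now yields the second inequality of (7).

By (3) and (7), $P_d(g-4\eta W)\ge g-4\eta W$. Hence
$$P_d^*g\ge P_d^*(g-4\eta W)\ge g-4\eta W.$$
Using (1), (7) and (3),
$$g^d\ge P_d^*y-2\eta\ge P_d^*g-3\eta\ge g-4\eta W-3\eta\ge g-8\Lambda\eta .\qquad\square$$

It remains to produce $y$. The usual estimate $v_n/n$ does not work: in Example 1, its value at state 1 tends to 1 as $p\to0$. We give two other estimates. The first uses a shorter horizon, and the second is cheap to compute.

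### 4.2 Estimating the gain with a short horizon

A *local solution of radius $n$ at $s$* is a pair of functions $x:B_n(s)\to[0,1]$ and $b:B_n(s)\to[0,H]$ such that:

- $x$ takes at most $K$ values, any two of them at least $\Gamma$ apart;
- $(x,b)$ satisfies (2), in place of $(g,h)$, at every state of $B_{n-1}(s)$.

The restriction of $(g,h-\min h)$ is a local solution, and the set of local solutions depends only on the data in $B_{n-1}(s)$. Although no equation is imposed at the boundary, all local solutions nearly agree at the center.

**Proposition 3.** *If $n\ge3HK/\eta$, every local solution of radius $n$ at $s$ satisfies $|x(s)-g(s)|\le\eta$.*

*Proof.* Let $(x,b)$ and $(x',b')$ be two local solutions, and let $f=x-x'$. By symmetry, it suffices to rule out $f(s)>\eta$.

On $B_{n-1}(s)$, choose a rule $d$ with $P_dx=x$ and $r_d+P_db=x+b$. Since $P_dx'\le x'$, we have $P_df\ge f$ there. For $\phi>0$ put $\ell(\phi)=\lfloor2H/\phi\rfloor+1$.

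*Claim.* If $f(j)=\phi>0$ and $j\in B_{n-\ell(\phi)}(s)$, then some state reachable from $j$ in at most $\ell(\phi)$ transitions has $f>\phi$.

Suppose not, and write $\ell=\ell(\phi)$. Since $P_df\ge f$, induction shows that $f=\phi$ at all states that $d$ reaches from $j$ within $\ell$ steps. At the states reached within $\ell-1$ steps we then have $P_df=f$, and hence $P_dx'=x'$. The second equation of (2) gives $r_d+P_db'\le x'+b'$ at these states. Subtracting,
$$P_d(b-b')\ge b-b'+\phi .$$
Iterating $\ell$ times gives $\ell\phi\le2H$, a contradiction. This proves the claim.

Let $F$ be the set of values of $f$ that exceed $\eta$. Each of the at most $K$ levels of $x$ contributes at most $K$ elements to $F$, and these are at least $\Gamma$ apart. The smallest of them exceeds $\eta$, and the others exceed $\Gamma$. Since $K\le K/\Gamma\le1/(8\eta)$ and $H\ge1$,
$$\sum_{\phi\in F}\ell(\phi)\le K\Big(K+\frac{2H}\eta+\frac{2HK}\Gamma\Big)\le\frac{3HK}\eta\le n .\tag{8}$$

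If $f(s)>\eta$, apply the claim repeatedly, starting from $j_0=s$. This produces states with $f(j_0)<f(j_1)<\cdots$. These values are distinct elements of $F$, so (8) shows that $j_q\in B_{n-\ell(f(j_q))}(s)$ for every $q$. The construction therefore never stops, which is impossible because $F$ is finite. □

A local solution can be found by enumerating the ordered levels, the conserving actions and the maximizing rule, and solving a system of linear inequalities in each case. This search is finite but may be very long.

### 4.3 Estimating the gain by sweeps

Let $\lceil\cdot\rceil_\nu$ and $\lfloor\cdot\rfloor_\nu$ denote rounding up and down to $\nu\mathbb Z$. The following routine halves the error bound of an estimate.

**Refinement of $y$ to precision $\xi$**

1. Set $\nu=\xi/(4\Lambda)$, $m=\lceil2H/\xi\rceil$ and $x=\lceil y+2\xi\rceil_\nu$.
2. Set $z_0=0$. For $t=1,\dots,m$, compute
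$$z_t(s)=\begin{cases}t&\text{if }\max_aP_ax(s)>x(s),\\[2pt] \max\limits_{a:\,P_ax(s)=x(s)}\{r(s,a)+P_az_{t-1}(s)\}&\text{if }\max_aP_ax(s)=x(s),\\[2pt] 0&\text{if }\max_aP_ax(s)<x(s).\end{cases}$$
3. Decrease $x(s)$ by $\nu$ at every state where $z_m(s)<m\,x(s)$.
4. Perform steps 2–3 a total of $\lceil16\Lambda\rceil$ times, and return $x$.

**Proposition 4.** *If $\|y-g\|\le2\xi$, the returned vector satisfies $\|x-g\|\le\xi$.*

*Proof.* Define two vectors with values in the grid:
$$\overline g=\lceil g+\xi/2+\nu W\rceil_\nu,\qquad \underline g=\lfloor g-\xi/2-\nu W\rfloor_\nu .$$
By (3),
$$g-\xi\le\underline g\le g-\xi/2,\qquad g+\xi/2\le\overline g\le g+\xi .$$
Each rounding error is constant on the levels of $g$ and lies in $[0,\nu)$. Its expected change under an action is therefore zero if $e(s,a)=0$, and is smaller than $\nu\,e(s,a)$ in absolute value otherwise. Together with (3), this gives
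$$P_{d^*}\underline g\ge\underline g,\qquad P_a\overline g(s)\le\overline g(s)\ \text{ with equality only if }e(s,a)=0 .\tag{9}$$

*The inequality $x\ge\underline g$ is preserved.* It holds initially. Assume that it holds before step 2, and let $Z=\{x=\underline g\}$. Since both vectors lie in the grid, it suffices to show that $x$ is not decreased on $Z$.

For $s\in Z$ we have $P_{d^*}x(s)\ge P_{d^*}\underline g(s)\ge x(s)$. So either the first case of step 2 applies at $s$, or both inequalities are equalities. In the latter situation, $d^*(s)$ takes part in the maximum and all its successors lie in $Z$. Induction on $t$ gives $z_t\ge tg+h-\max h$ on $Z$. Hence $z_m\ge mg-H\ge m\underline g=mx$ on $Z$, as required.

*If $\max(x-\overline g)>0$, steps 2–3 decrease this maximum by $\nu$.* Let $M$ be the set where it is attained. For $s\in M$ and every action $a$,
$$P_ax(s)-x(s)\le P_a\overline g(s)-\overline g(s)\le0 .$$
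So the first case of step 2 does not occur on $M$. If $P_ax(s)=x(s)$, then all successors under $a$ lie in $M$. In that case (9) also gives $e(s,a)=0$, so $a$ is conserving. Induction using (2) gives $z_t\le tg+h-\min h$ on $M$. Hence $z_m\le mg+H\le m\overline g<mx$ on $M$, and $x$ is decreased at every state of $M$.

Initially $x-\overline g<4\xi+\nu-\xi/2<16\Lambda\nu$. At the end, therefore, $\underline g\le x\le\overline g$. □

To reach precision $\eta$, let $I$ be the least integer with $2^I\eta\ge1/4$. Start from $y=1/2$ and refine successively with $\xi=2^I\eta,\dots,2\eta,\eta$. Every such $\xi$ is below $1/2$, so the number of sweeps is at most
$$\sum_{i=0}^I17\Lambda\cdot\frac{5H}{2\cdot2^i\eta}\le\frac{85\Lambda H}\eta .\tag{10}$$

### 4.4 The optimal horizon

**Theorem 2** (Uniform convergence of **FRH**). *Let $0<\varepsilon\le1$. An error of at most $\varepsilon$ on every model of $\mathcal M(H,K,\Gamma)$ is achieved*

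*a) by a procedure with horizon at most $34K^2H/(\Gamma\varepsilon)$;*

*b) by a procedure made of at most $700K^2H/(\Gamma^2\varepsilon)$ sweeps.*

*Proof.* Take $\Lambda=K/\Gamma$ and $\eta=\varepsilon/(8\Lambda)$. By Proposition 2, it suffices to supply **FRH** with a vector $y$ such that $\|y-g\|\le\eta$.

For a), let $n_1=\lceil3HK/\eta\rceil$. At each state $j$, select a local solution of radius $n_1$ by a fixed convention that uses only the data in $B_{n_1-1}(j)$, and put $y(j)=x(j)$. Proposition 3 gives the required precision. With $m=\lceil H/\eta\rceil$, the decision of **FRH** at $s$ uses the data in $B_{m-1}(s)$ and the values of $y$ on $B_m(s)$. The horizon is thus $n_1+m\le34K^2H/(\Gamma\varepsilon)$.

For b), use Section 4.3. By (10), the total number of sweeps is at most
$$85\Lambda H/\eta+\lceil H/\eta\rceil\le696\,\Lambda^2H/\varepsilon .\qquad\square$$

Let $\mathcal E_n(H,K,\Gamma)$ be the infimum, over all procedures with horizon $n$, of the worst error on $\mathcal M(H,K,\Gamma)$. These procedures may know $H$, $K$ and $\Gamma$, and may use unlimited computation.

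**Theorem 3** (Optimal rate). *If $K\ge48$ and $K\Gamma\le1$, then for all $H\ge1$ and $n\ge1$,*
$$\min\Big\{2^{-9},\ 2^{-25}\,\frac{K^2H}{\Gamma n}\Big\}\ \le\ \mathcal E_n(H,K,\Gamma)\ \le\ \min\Big\{1,\ 34\,\frac{K^2H}{\Gamma n}\Big\}.$$

*Proof.* The upper bound follows from Theorem 2a), since no error exceeds 1. The lower bound is proved in the Appendix. □

**Remark 2.** The condition $K\Gamma\le1$ is mild, because $g$ cannot take more than $1+1/\Gamma$ values. Letting $\Gamma\to0$ shows that no horizon depending only on $H$, $K$ and $\varepsilon$ can work. Under the hypotheses of Theorem 3, and for $\varepsilon<2^{-9}$, the number of sweeps in Theorem 2b) is within a factor $O(1/\Gamma)$ of the least possible.

## 5 On stopping rules

Theorem 1 gives a rule for the usual **VI** algorithm.

**Stopping Rule 1.** *Stop and return $d_n$ if $2E_n\le\varepsilon$.*

Recall Schweitzer's transformation [13], which replaces each $P_d$ by $(1-\tau)I+\tau P_d$ for some $0<\tau<1$. It preserves the gain of every stationary policy, and **VI** converges geometrically in the transformed model ([15, 16]; see [4, Section 4]). Theorem 1 therefore has the following consequence.

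**Corollary 1.** *Any decision rule returned by Stopping Rule 1 has error at most $\varepsilon$. If **VI** converges geometrically, it stops after $O(\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, with a constant that depends on the model. After Schweitzer's transformation, this holds in every finite model.*

This settles the problem recalled in [4, Section 5]. It is consistent with the negative results [4, Theorems 5 and 6], which concern rules built from spans alone: computing $\beta$ also uses the transition probabilities.

**Example 2.** Return to Example 1. While $d_n$ is risky and the two states are in different groups, we have $\beta\kappa=2$. Thus $E_n=+\infty$, however slowly $u_n$ varies. As soon as $d_n$ is safe and $n\ge3$, we have $u_n=c^n=(0,1/2)$ and $E_n=0$.

The second rule removes the need to know $H$, $K$ and $\Gamma$ in Section 4. For guesses $\hat H,\hat\Lambda\ge1$, a *trial* consists of the following steps.

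1. Set $\eta=\varepsilon/(48\hat\Lambda)$. Using $\hat H,\hat\Lambda$ in place of $H,\Lambda$, compute $y$ as in Section 4.3. Then run **FRH** to obtain $d$ and $w$.
2. Set $c=[y]_{2\eta}$, $m=\lceil\hat H/\eta\rceil$ and $z_0=0$. For $t=1,\dots,m$, compute
$$z_t(s)=\max_{a:\,e_c(s,a)=0}\{r(s,a)+P_az_{t-1}(s)\},\qquad\text{with }\max\emptyset=0.$$
3. Set $\rho=\max\{0,\ \max(z_m/m-c),\ \max(c-r_d-P_dw+w)\}$.

**Stopping Rule 2.** *Run the trials $(\hat H,\hat\Lambda)=(2^i,2^j)$, for integers $i,j\ge0$, in order of increasing $i+2j$. Stop and return $d$ if $2E(c,d,\rho)\le\varepsilon$.*

**Theorem 4.** *Let $0<\varepsilon\le1$. In every finite model, Stopping Rule 2 returns a decision rule with error at most $\varepsilon$. If the model is in $\mathcal M(H,K,\Gamma)$, the total number of sweeps and sorts is*
$$O\Big(\frac{K^2H}{\Gamma^2\varepsilon}\,\log\frac{2KH}\Gamma\Big),$$
*with an absolute constant.*

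*Proof.* We first show that $\rho$ is a recurrent bound, whatever the guesses. Let $R$ be a recurrent class of a rule $d'$ on which $c$ is constant. The actions of $d'$ on $R$ have $e_c=0$, so $z_m\ge\sum_{t<m}P_{d'}^tr_{d'}$ on $R$. Averaging against the stationary distribution of $R$ gives $g^{d'}\le c+\rho$ on $R$. The second requirement follows from (1) and the inequality $r_d+P_dw-w\ge c-\rho$. By Proposition 1, any returned rule has error at most $\varepsilon$.

Now suppose $\hat H\ge H$ and $\hat\Lambda\ge K/\Gamma$. Then $\|y-g\|\le\eta$ and $3\eta\le\Gamma/(16K)$, so Lemma 2 applies. The actions used in step 2 are then conserving. Hence $z_t\le tg+h-\min h$ by induction, and $z_m/m-c\le2\eta$. Together with (7) and Lemma 2a), this gives $\rho\le3\eta$ and $\beta(c,d)\le6\eta$. Lemma 2b) with $\eta'=3\eta$ yields $2E\le48\hat\Lambda\eta=\varepsilon$, so this trial succeeds.

The algorithm therefore stops at some $q=i+2j$ with $2^q\le8K^2H/\Gamma^2$. For each $q'\le q$ there are at most $q'+1$ trials with $i+2j=q'$, and each costs $O(2^{q'}/\varepsilon)$ by (10). Summing gives the bound. □

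## 6 Conclusions

The convergence theorem of [4] holds with a computable error bound that decreases at the same geometric rate. This gives a stopping rule for multichain models without chain analysis.

Once actions are filtered, no convergence hypothesis is needed, and a sufficient horizon can be read from the solution of the optimality equations. In the range of Theorem 3, the optimal order of that horizon is $K^2H/(\Gamma\varepsilon)$.

The procedure that attains this order relies on an expensive local search, while the procedure made of sweeps loses a factor $1/\Gamma$. We do not know whether sweeps alone can attain the optimal order.

## Appendix

We prove the lower bound of Theorem 3. We build two models that look identical from the decision states but call for opposite actions there. For large $n$, a wrong action loses an amount of order $KH/n$, and the number of decisions is of order $K/\Gamma$.

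**Parameters.** Set
$$k=\lfloor K/48\rfloor,\qquad \ell=\lceil n/k\rceil,\qquad \alpha=\min\{\Gamma/2,\ H/(4\ell)\},$$
$$\lambda_q=\tfrac12+2q\Gamma\quad(|q|\le6k),\qquad f_i=\alpha\Big(1+\frac{i^2}{4k^2}\Big)\quad(|i|\le2k).$$
Then $\lambda_q\in[1/4,3/4]$ and $\alpha\le f_i\le2\alpha\le\Gamma$. For $\omega\in\{-1,1\}$ and $\mu\in[0,1/2)$, we define a model $M_{\omega,\mu}$ and a function $G$ on its states.

**States.**

- There are two absorbing states, $\top$ and $\bot$, with rewards 1 and 0. We set $G(\top)=1$ and $G(\bot)=0$.
- The *main states* are the integers $i$ with $|i|\le2k$, and $G(i)=\lambda_{3i}$. Those with $|i|<k$ are the *decision states*.
- The *junctions* are the triples $(\sigma,i,t)$ with $\sigma=\pm1$, $0\le t\le k$ and $|i|\le k-1+t$. At a junction, $G=\lambda_{3i+\sigma}$ if $\sigma=\omega$, and $G=\lambda_{3i+\sigma}-f_i$ if $\sigma=-\omega$.
- Each junction $(\sigma,i,t)$ with $t\ge1$ has a *high lane* and a *low lane*. A lane is a deterministic path of $\ell$ single-action states leading to the junction. Each step earns $\lambda_{3i+\sigma}$ on the high lane and $\lambda_{3i+\sigma}-f_i$ on the low lane. On both lanes, $G$ equals its value at the junction.

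**Actions.** A *fair lottery* at $s$ between two states earns $G(s)$ and moves to one of them, with the probabilities that make the expected next value of $G$ equal to $G(s)$.

- A decision state $i$ has two actions $\sigma=\pm1$. Action $\sigma$ earns $\lambda_{3i}$. It moves to $(\sigma,i,0)$ with probability $3/4$ and to $i-\sigma$ with probability $1/4$.
- A main state $i\ge k$ has only a fair lottery between $k-1$ and $\top$. A main state $i\le-k$ has only a fair lottery between $1-k$ and $\bot$.
- A junction $(\sigma,i,t)$ with $t<k$ has two actions. The *low* action earns $\lambda_{3i+\sigma}-f_i$ and enters the low lane of $(\sigma,i,t+1)$. The *high* action earns $\lambda_{3i+\sigma}$ and enters the high lane of $(\sigma,i',t+1)$, where $i'=i-1,\,i,\,i+1$ with probabilities $\mu,\,1-2\mu,\,\mu$.
- A last junction $(\sigma,i,k)$ has only a fair lottery between the main states $i$ and $i+\sigma$.

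In each lottery, $G(s)$ lies strictly between the two target values, so both probabilities are positive.

**The models belong to the class when $\mu>0$.** Put $h=0$ outside the lanes. At a lane state that is $q$ steps before its junction, put $h=q(r-G)$. Then $|h|\le2\alpha\ell\le H/2$. We check that $(G,h)$ solves (2).

- At single-action states, both equations hold by construction.
- At a decision state $i$, action $\omega$ preserves the mean of $G$ and gives equality in the second equation. Action $-\omega$, which we call *wrong*, lowers the mean of $G$ by $3f_i/4$.
- At a junction with $\sigma=\omega$ and $t<k$, both actions preserve the mean of $G$, because $G$ is affine in $i$. The high action gives equality in the second equation, and the low action gives less.
- At a junction with $\sigma=-\omega$ and $t<k$, the high action strictly lowers the mean of $G$, because $f_i$ is strictly convex in $i$ and $\mu>0$. The low action gives equality in both equations.

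Hence $g^*=G$. Apart from 0 and 1, all values of $G$ lie in the intervals $[\lambda_q-\Gamma,\lambda_q]$. Each interval contains at most one value, since $q$ has a unique representation as $3i$ or $3i\pm1$. So $G$ takes at most $12k+3\le K$ values, at least $\Gamma$ apart. Thus $M_{\omega,\mu}\in\mathcal M(H,K,\Gamma)$.

**A procedure with horizon $n$ is often wrong.** The data of $M_{1,\mu}$ and $M_{-1,\mu}$ differ only at the last junctions. These are more than $k\ell\ge n$ transitions away from every main state. A procedure with horizon $n$ therefore takes the same actions in both models at the $2k-1$ decision states. In one of the two models, it is wrong at $k$ or more of them.

**The resulting loss.** Fix $\omega$ and a rule $d$ that is wrong at $k$ or more decision states. Let $D(\mu)=\frac12-g^d(0)$ in $M_{\omega,\mu}$. For $\mu>0$, this is the loss at the main state 0. We first bound $D=D(0)$.

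Take $\mu=0$, start at the main state 0, and observe the chain only at main and absorbing states. From a decision state $i$ it moves to $i-1$, $i$ or $i+1$, each with positive probability. The expected change of $G$ is $-3f_i/4$ if $d(i)$ is wrong, and 0 otherwise. The other main states make fair lotteries with a positive probability of absorption. Absorption is therefore certain, and $g^d(0)$ is the probability of reaching $\top$. If $N_i$ is the expected number of visits to $i$, then
$$D=\frac34\sum_{i\text{ wrong}}f_iN_i\ge0 .\tag{11}$$

Fix a decision state $i$. Let $\gamma=\lambda_{3i}$, and consider the function $(G-\gamma)^+$. From a main state other than $i$, the current value of $G$ and all its possible next values lie weakly on the same side of $\gamma$. The expected change of $(G-\gamma)^+$ is then at most 0. From state $i$, it is at most $6\Gamma$. Summing until absorption,
$$6\Gamma N_i\ \ge\ \big(\tfrac12-D\big)(1-\gamma)-\big(\tfrac12-\gamma\big)^+\ \ge\ \tfrac12\min\{\gamma,1-\gamma\}-D\ \ge\ \tfrac18-D .$$
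If $D\le1/16$, it follows that $N_i\ge1/(96\Gamma)$ at every decision state. Then (11) gives $D\ge k\alpha/(128\Gamma)$. In all cases,
$$D\ge\min\Big\{\frac1{16},\ \frac k{256},\ \frac{kH}{512\,\ell\,\Gamma}\Big\}.$$
If $\ell=1$, the last term exceeds $2^{-8}$, because $1/\Gamma\ge48$. Otherwise $\ell\le2n/k$. Since $k\ge K/96$, we obtain
$$D\ge D_0:=\min\Big\{2^{-8},\ 2^{-24}\,\frac{K^2H}{\Gamma n}\Big\}.$$

It remains to pass to $\mu>0$. Let $Q_\mu$ be the restriction of $P_d$ to the non-absorbing states. At $\mu=0$, absorption is certain from every state, so $I-Q_0$ is invertible. Hence $D(\mu)$ is continuous at 0. There are finitely many pairs $(\omega,d)$, so a single $\mu>0$ gives $D(\mu)\ge D_0/2$ whenever $d$ is wrong at $k$ or more decision states. For this $\mu$, every procedure with horizon $n$ has error at least $D_0/2$ in $M_{1,\mu}$ or in $M_{-1,\mu}$. □
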